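# Consistent inference of deterministic uniform pure grammars is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koshiba, Mäkinen and Takada asked whether deterministic $k$-uniform pure context-free languages can be inferred from positive data in polynomial time. We consider consistent algorithms whose conjectures are deterministic pure grammars with right hand sides of length at least two. For these the answer is negative unless P = NP, for every $k\ge2$ and already over two letters. The same holds when the axiom is a single letter and $k$ is unknown, a case previously stated to be polynomial. Over a fixed alphabet, a deterministic $k$-uniform grammar for $m$ words of total length $N$ can be found in time $O(N^{m+1})$, for fixed $k$ and $m\ge8$. Under the Strong Exponential Time Hypothesis the exponent cannot be brought below $m-4$, even over two letters. Finally, with arbitrary hypotheses and labelled random examples, these languages are as hard to predict as Boolean formulas.

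*Keywords:* grammatical inference, positive data, pure grammars, DOS systems, consistency, lower bounds.

## 1 Introduction

A pure grammar has no nonterminals, so every word met in a derivation belongs to the language [13]. A pure context-free grammar is deterministic if no letter has two productions. Such grammars are essentially the DOS systems of Ehrenfeucht and Rozenberg [6]. If, in addition, the alphabet is fixed and all right hand sides have the same fixed length $k$, then only finitely many production sets are possible. Almost all the information to be inferred lies in the axiom.

Tanida and Yokomori [17] gave an inference algorithm with cubic updating time for monogenic pure languages. Koshiba, Mäkinen and Takada [12] showed that deterministic pure languages are inferable from positive data, and asked whether the $k$-uniform subclass $\mathcal D(k)$ is inferable in polynomial time. They proposed to represent the possible axioms of each sample word by an automaton and to intersect these automata. They also stated that polynomial time suffices for the class $\mathcal D_d$, where the axiom has length at most $d$ and $k$ is unknown [12, Theorem 10].

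A bound on the updating time means little by itself, since an algorithm may postpone its work until enough input has accumulated [15]. A customary further requirement is *consistency*: each conjecture must generate all words received so far (cf. [2]). The procedure proposed in [12] is consistent and conjectures deterministic $k$-uniform grammars, and we read the question in this sense.

We prove that no such algorithm runs in polynomial time unless P = NP. The hard languages use only the productions
$$a\to a^k,\qquad b\to a^k .$$
The result covers every $k\ge 2$ and every alphabet with at least two letters. It remains true if the conjectures may use any number of auxiliary letters and right hand sides of any lengths greater than one (Theorem 9). Under the Strong Exponential Time Hypothesis, intersecting the automata is optimal up to an additive constant in the exponent (Theorem 12). The NP-hardness also holds for $\mathcal D_1$ (Theorem 13). Hence, unless P = NP, the polynomial bound stated in [12] for $\mathcal D_d$ fails under our reading. We close with a lower bound that does not depend on the form of the conjectures (Theorem 15).

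We know of no earlier time lower bound for inferring these classes. The closest results concern parallel rewriting. Finding a D0L system from the beginning of its sequence is NP-complete when the alphabet is part of the input [5], but polynomial over every fixed alphabet [14].

## 2 Preliminaries

We use the notation of [12]. The empty word is $\lambda$, the length of $w$ is $lg(w)$, and $|w|_x$ counts the occurrences of the letter $x$ in $w$. A *factor* consists of consecutive letters, while a *subsequence* need not.

A *pure grammar* $G=(\Sigma,P,s)$ has an axiom $s\in\Sigma^+$ and a finite set $P$ of productions $x\to u$ with $x\in\Sigma$ and $u\in\Sigma^+$. Its language is $L(G)=\{w\mid s\Rightarrow^*w\}$, where each step rewrites one occurrence of a letter. The grammar is *deterministic* if each letter has at most one production. It is *$k$-uniform* if all right hand sides have length $k$, and *growing* if they all have length at least two. We say that $G$ *generates* a sample $S$ if $S\subseteq L(G)$. This can be tested in polynomial time by context-free parsing.

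Over a fixed alphabet and for $k\geq2$, $\mathcal D(k)$ is the class of languages of deterministic $k$-uniform grammars. The class $\mathcal D_d$ consists of the languages of deterministic grammars that are $k$-uniform for some $k\ge2$ and have an axiom of length at most $d$. We put
$$B=\{a,b\},\qquad P_k=\{a\to a^k,\ b\to a^k\}.$$

An inference algorithm reads an enumeration of the target language and outputs a conjecture after each word. The conjectures must converge to a grammar for the target [8]. The algorithm runs in *polynomial time* if each update takes time polynomial in the total length of the words read. Consistency and the time bound are required only on enumerations of target languages. Our lower bounds do not use convergence.

We need two known results. In both, the alphabet is part of the input.

**Theorem 1** *([10]) Let $\rho$ be any constant. Unless P = NP, no polynomial time algorithm finds, for every finite set of words, a common supersequence at most $\rho$ times as long as a shortest one.*

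**Theorem 2** *([7]) Given words $x_1,\dots,x_n$ and an integer $\ell$, it is NP-complete to decide whether some word of length at most $\ell$ has every $x_i$ as a factor.*

The *Strong Exponential Time Hypothesis* (SETH, see [9]) says that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

## 3 Forcing the productions

An inference algorithm is free to use productions other than those of the target. In this section we limit that freedom. First, auxiliary letters can be eliminated.

**Lemma 3** *Let $G=(\Sigma,P,s)$ be a deterministic growing grammar with $B\subseteq\Sigma$ and $L(G)\cap B^*\neq\emptyset$. There is a deterministic growing grammar $H$ over $B$ with $L(H)=L(G)\cap B^*$. If $G$ is $k$-uniform, the right hand sides of $H$ have length at least $k$. The axiom of $H$ can be computed in time polynomial in its length and the size of $G$.*

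**Proof.** Suppose that $u\Rightarrow^*w$ in $G$, where $w\in B^*$. Cut each branch of the derivation forest at its first letter from $B$, and let $\bar u$ be the word along the cut. By determinism, $\bar u$ depends on $u$ only: it is obtained by rewriting letters outside $B$ until none is left. We have $u\Rightarrow^*\bar u\Rightarrow^*w$ and $lg(\bar u)\ge lg(u)$.

Give $H$ the axiom $\bar s$. Give it the production $x\to\bar u$ whenever $x\in B$, the production $x\to u$ is in $P$, and $u$ derives a word over $B$. Clearly $L(H)\subseteq L(G)\cap B^*$.

Conversely, $u\Rightarrow^*w\in B^*$ in $G$ implies $\bar u\Rightarrow^*w$ in $H$, by induction on the number of steps. Indeed, each letter of $\bar u$ is either a leaf of the forest or is rewritten to a word that derives the corresponding factor of $w$ in fewer steps.

Finally, every step in the computation of $\bar s$ lengthens the word, so there are fewer than $lg(\bar s)$ steps. ∎

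**Lemma 4** *Let $H$ be a deterministic growing grammar over $B$ with axiom $s$. Suppose that $L(H)$ contains two different words of $a^*$ and a word containing $b$. Then the productions of $H$ are $a\to v$ and $b\to a^\beta$ for some $v$ and some $\beta\geq2$. Put*
$$\omega(w)=|w|_a+\beta|w|_b,\qquad \mu=\omega(v)-1 .$$
*If a derivation of $w$ uses $a\to v$ exactly $t$ times, then $\omega(w)=\omega(s)+t\mu$. If $v$ contains $b$, then $\mu\ge\beta$.*

**Proof.** We claim that some derivation passes from a word containing $b$ to a word of $a^*$. This is clear if $s$ contains $b$. Otherwise $a$ must have a production whose right hand side contains $b$. One of the two given words of $a^*$ differs from $s$, and the first step of its derivation introduces a $b$. This proves the claim.

The step that removes the last $b$ uses a production $b\to a^\beta$. This production preserves $\omega$. Since the two words of $a^*$ have different values of $\omega$, there is also a production $a\to v$, and each use of it adds $\mu$ to $\omega$. If $v$ contains $b$, then $lg(v)\ge2$ gives $\omega(v)\ge\beta+1$. ∎

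**Lemma 5** *Let $K>k\ge2$. If a deterministic growing grammar over $B$ generates*
$$a^K,\qquad a^{K+k-1},\qquad aba^{K-k-1},$$
*then its productions are $a\to a^\alpha$ and $b\to a^\beta$ for some $\alpha,\beta\ge2$.*

**Proof.** Apply Lemma 4. The three words have $\omega$-values $K$, $K+k-1$ and $K-k+\beta$. Hence $\mu$ divides both $k-1$ and $k-\beta$, and so it divides $\beta-1$. Thus $\mu<\beta$, and $v$ contains no $b$. ∎

## 4 Coding patterns with gaps

Let $\Gamma=\{1,\dots,g\}$ and $h>2g$. The *code word* of $\gamma\in\Gamma$ is
$$c(\gamma)=ba\,b^{\gamma}a\,b^{h-\gamma}.$$
It has length $h+3$ and contains $h+1$ letters $b$. For a nonempty word $x=\gamma_1\cdots\gamma_r$, put
$$c(x)=c(\gamma_1)\,a\,c(\gamma_2)\,a\cdots a\,c(\gamma_r).$$
This word begins and ends with $b$ and has no factor $aa$. For any $u\in B^*$, let $dec(u)\in\Gamma^*$ list all occurrences of code words in $u$ from left to right.

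**Lemma 6** *Let $u\in B^*$ and $x\in\Gamma^+$.*

*(i) Two different occurrences of code words in $u$ share at most one position.*

*(ii) $h\cdot lg(dec(u))\le|u|_b$.*

*(iii) If $c(x)$ is a factor of $u$, then $x$ is a factor of $dec(u)$. Moreover, $dec(a\,c(x)\,a)=x$.*

**Proof.** (i) Code words have equal lengths, so different occurrences start at different positions. Suppose that $c(\delta)$ starts after $c(\gamma)$ and shares at least two positions with it. The shared part begins with $ba$, so it is the suffix $bab^{h-\gamma}$ of $c(\gamma)$. This is a prefix of $c(\delta)$ only if $h-\gamma\le\delta$, contrary to $h>2g$.

(ii) By (i), each occurrence has at least $h$ letters $b$ that belong to no earlier occurrence.

(iii) By (i), a further occurrence between two successive code words of $c(x)$ would have at most three letters, which is impossible. No occurrence can use the first or last letter of $a\,c(x)\,a$. ∎

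Now fix $k\ge2$ and define the *weight* of a word by $wt(w)=|w|_a+k|w|_b$. Rewriting every $b$ to $a^k$ turns $w$ into $a^{wt(w)}$. Except in Section 6, we take $h$ to be the least integer such that $h\ge2g+4$ and $k-1$ divides $h+4$. Then
$$W=wt(c(\gamma)a)=k(h+1)+3$$
is a multiple of $k-1$.

A *pattern* is a word
$$\pi=\diamond^{e_0}\gamma_1\diamond^{e_1}\cdots\gamma_r\diamond^{e_r}\qquad(r\ge1,\ \gamma_i\in\Gamma,\ e_i\ge0).\tag{1}$$
A word $y\in\Gamma^*$ *matches* $\pi$ if it is obtained by replacing each $\diamond$ with a letter of $\Gamma$ or with $\lambda$. The code of the pattern is
$$[\pi]=a^{e_0W+1}\,c(\gamma_1)\,a^{e_1W+1}\cdots c(\gamma_r)\,a^{e_rW+1}.$$
In particular, $[y]=a\,c(y)\,a$ for $y\in\Gamma^+$.

**Lemma 7** *Let $\pi$ be the pattern (1).*

*(i) If $y$ matches $\pi$, then $[y]\Rightarrow^*[\pi]$ by the productions $P_k$.*

*(ii) Suppose that $s\Rightarrow^*[\pi]$ by productions $a\to a^\alpha$ and $b\to a^\beta$, where $\alpha,\beta\ge2$. Then there is a factorization $dec(s)=y_0\gamma_1y_1\cdots\gamma_ry_r$. If $\beta\ge k$, it can be chosen so that $lg(y_i)\le e_i$ for every $i$ with $e_i\le g$.*

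**Proof.** (i) If a $\diamond$ was replaced with $\gamma$, rewrite the corresponding factor $c(\gamma)a$ to $a^W$. If it was replaced with $\lambda$, rewrite the separating $a$ at that place to $a^{W+1}$. This is possible since $k-1$ divides $W$.

(ii) No production creates a $b$, so every $b$ of $[\pi]$ is an unrewritten letter of $s$. Two successive letters $b$ of a code word are separated by $\lambda$ or by $a$, and in a growing grammar these words are derived only from themselves. Hence
$$s=u_0\,c(\gamma_1)\,u_1\cdots c(\gamma_r)\,u_r,\qquad u_i\Rightarrow^*a^{e_iW+1}.$$
This gives the factorization of $dec(s)$. By Lemma 6(i), the occurrences listed in $y_i$ lie within $u_i$ extended by at most one $b$ on each side.

Let $\beta\ge k$ and $e_i\le g$. Then $wt(u_i)\le e_iW+1$. If $lg(y_i)>e_i$, consider the first $e_i+1$ of its occurrences. Successive ones share at most one $b$, so
$$(e_i+1)(W-1)-e_ik\ \le\ e_iW+1+2k .$$
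This gives $W\le(e_i+2)(k+1)\le2k(g+2)\le kh$, a contradiction. ∎

For $\ell\ge1$ and a finite set $\Pi$ of patterns, put $K=\ell W+1$ and define the sample
$$S(\ell,\Pi)=\{a^K,\ a^{K+k-1},\ aba^{K-k-1}\}\cup\{[\pi]\mid\pi\in\Pi\}.$$

**Lemma 8**

*(i) If a word $y$ of length $\ell$ matches all patterns of $\Pi$, then $(B,P_k,[y])$ generates $S(\ell,\Pi)$.*

*(ii) Given $S(\ell,\Pi)$ and a deterministic growing grammar $G$ generating it, one can compute in polynomial time a word $y\in\Gamma^*$ with the following properties. We have $lg(y)\le2k\ell$, and for each pattern (1) in $\Pi$ there is a factorization $y=y_0\gamma_1y_1\cdots\gamma_ry_r$. If $G$ is $k$-uniform, then in addition $lg(y_i)\le e_i$ whenever $e_i\le g$.*

**Proof.** (i) The word $[y]$ has weight $K$ and begins with $ab$, so it derives the first three words. It derives the others by Lemma 7(i).

(ii) Let $H$ be the grammar of Lemma 3, let $s$ be its axiom, and put $y=dec(s)$. By Lemma 5, the productions of $H$ are $a\to a^\alpha$ and $b\to a^\beta$. If $G$ is $k$-uniform, then $\beta\ge k$. Lemma 7(ii) gives the factorizations. Since $lg(s)\le K$, the computation takes polynomial time, and Lemma 6(ii) gives $lg(y)\le\ell(W+1)/h\le2k\ell$. ∎

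## 5 Lower bounds for deterministic $k$-uniform languages

**Theorem 9** *Let $k\ge2$ and $|\Sigma|\ge2$. Unless P = NP, the class $\mathcal D(k)$ over $\Sigma$ has no consistent polynomial time inference algorithm whose conjectures are deterministic growing grammars, over any alphabets. This holds even if all targets are generated by grammars of the form $(B,P_k,s)$.*

**Proof.** We turn such an algorithm into an approximation algorithm for common supersequences. Let $x_1,\dots,x_n\in\Gamma^+$ be given. For each $\ell$ with $1\le\ell\le\sum_i lg(x_i)$, do the following.

Form a pattern from each $x_i$ by inserting $\diamond^\ell$ before, between and after its letters. Let $\Pi_\ell$ be the set of these patterns. Present the words of $S(\ell,\Pi_\ell)$ to the algorithm, and abandon the run if it exceeds its time bound. If the last conjecture is a deterministic growing grammar generating the sample, compute the word $y$ of Lemma 8(ii). It is a common supersequence of $x_1,\dots,x_n$.

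Output the shortest word found. The whole computation takes polynomial time.

Let $\ell$ be the length of a shortest common supersequence. That supersequence matches all patterns of $\Pi_\ell$. By Lemma 8(i), the sample is the beginning of an enumeration of a target language. This run therefore succeeds and gives $lg(y)\le2k\ell$. Theorem 1 with $\rho=2k$ now implies P = NP. ∎

**Remark 10** *Over one letter, $\mathcal D(k)$ has a consistent polynomial time inference algorithm: take the shortest word read as the axiom, and add $a\to a^k$ once two different words have appeared. So the bound on the alphabet is exact. Both conditions on the conjectures are needed for consistency to be hard. With the axiom $a$, the deterministic productions $a\to b$, $b\to aa$ generate all of $B^+$. With the same axiom, the nondeterministic grammar having all productions with right hand sides in $B^2$ generates every word of length at least two.*

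We next study how the time depends on the number of sample words. The reduction splits the variables of a formula into blocks and slides a list of gadgets along a padded word. These two ideas are standard in lower bounds for sequence comparison [1], and gadget lists are used for matching with bounded gaps in [4]. In our setting the word to be matched is itself unknown.

**Lemma 11** *Fix $k\ge2$. Let $\varphi$ be a CNF formula with $T\geq1$ clauses. Suppose its variables are divided into $q\ge2$ blocks of equal size, each having $n$ truth assignments. In time $n\cdot(q+T+lg(\varphi))^{O(1)}$ one can construct a sample of at most $q+4$ words over $B$ such that:*

*(i) if $\varphi$ is satisfiable, some grammar $(B,P_k,s)$ generates the sample;*

*(ii) if $\varphi$ is unsatisfiable, no deterministic $k$-uniform grammar generates it.*

**Proof.** Let the clauses be $C_1,\dots,C_T$. The alphabet $\Gamma$ consists of $1,\dots,q$ and further letters $d_0,\dots,d_T$, so $g=q+T+1$. A *segment* is a word
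$$\langle z_1,\dots,z_T\rangle=d_0^{q+1}\,z_1\,d_1^{q+1}\,z_2\cdots z_T\,d_T^{q+1}.$$
We call the displayed powers its *bars* and the words $z_t$ its *windows*. Let $U$ be the segment whose windows all equal $12\cdots q$. Put
$$\tau=U^{n-1}\,\langle\diamond^{q-1},\dots,\diamond^{q-1}\rangle\,U^{n-1},\qquad\ell=lg(\tau).$$

An assignment $\xi$ of block $i$ *satisfies* $C_t$ if it makes a literal of $C_t$ true. Let $A(i,\xi)$ be the segment whose $t$th window is $\diamond^q$ if $\xi$ satisfies $C_t$, and $\diamond^q\,i\,\diamond^q$ otherwise. If $\xi_1,\dots,\xi_n$ are the assignments of block $i$, put
$$A_i=A(i,\xi_1)\cdots A(i,\xi_n),\qquad\pi_i=\diamond^\ell A_i\diamond^\ell .$$
The sample is $S(\ell,\{\tau,\pi_1,\dots,\pi_q\})$. Each pattern has length $O(nqT)$ and $W=O(q+T)$, which gives the time bound.

(i) Fix a satisfying assignment. For each $t$, choose a block $f(t)$ whose assignment satisfies $C_t$. Obtain $y$ from $\tau$ by filling the $t$th window of the middle segment with $12\cdots q$, omitting $f(t)$. Then $y$ has length $\ell$ and matches $\tau$.

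Let $\xi$ be the chosen assignment of block $i$. If $\xi$ does not satisfy $C_t$, then $f(t)\ne i$, and the $t$th middle window contains $i$. Hence the middle segment matches $A(i,\xi)$. The word $U$ matches every $A(i,\xi')$, and there are $n-1$ copies of it on each side. So a factor of $y$ matches $A_i$, and $y$ matches $\pi_i$. Now apply Lemma 8(i).

(ii) Suppose that a deterministic $k$-uniform grammar generates the sample, and take $y$ from Lemma 8(ii). All runs of $\diamond$ in $\tau$ and in the words $A_i$ have length at most $q\le g$. Hence
$$y=U^{n-1}\langle z_1,\dots,z_T\rangle U^{n-1},\qquad lg(z_t)\le q-1,\tag{2}$$
and for each $i$ some factor of $y$ matches $A_i$. By the bars and windows of $y$ we mean those given by (2). The windows $z_t$ may contain arbitrary letters.

Fix $i$ and a match of $A_i$. A bar of $A_i$ occupies $q+1$ consecutive equal letters of $y$. It is longer than any window of $y$, so it meets a bar of $y$. It meets only one, since successive bars of $y$ have different letters.

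Two successive bars of $A_i$ are placed with at most $2q+1$ letters between them. In both $y$ and $A_i$, the letters of the bars run cyclically through $d_0,\dots,d_T$. If the two bars met non-successive bars of $y$, then at least $T+1\ge2$ whole bars of $y$ would lie between them. These contain at least $2q+2$ letters, which is too many. Thus successive bars meet successive bars.

It follows that the $n$ segments of $A_i$ correspond to $n$ consecutive segments among the $2n-1$ segments of $y$. One of them, say $A(i,\xi^{(i)})$, corresponds to the middle segment. If $\xi^{(i)}$ does not satisfy $C_t$, then the letter $i$ in its $t$th window is placed between a position of the bar preceding $z_t$ and a position of the bar following $z_t$. Bars do not contain $i$, so $i$ occurs in $z_t$.

Since $lg(z_t)<q$, some $i\in\{1,\dots,q\}$ does not occur in $z_t$, and then $\xi^{(i)}$ satisfies $C_t$. Hence $\xi^{(1)},\dots,\xi^{(q)}$ together satisfy $\varphi$. ∎

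The *consistency problem* for $\mathcal D(k)$ over $\Sigma$ asks whether some deterministic $k$-uniform grammar over $\Sigma$ generates a given sample. Let $N$ be the total length of the sample.

**Theorem 12** *Fix $k\ge2$ and $\Sigma$ with $|\Sigma|\ge2$.*

*(i) The consistency problem is NP-complete.*

*(ii) For fixed $m\ge2$ and samples of at most $m$ words, the problem can be solved in time $O(N^{m+1})$, and a grammar can be found in this time if one exists.*

*(iii) Assume SETH, and let $m\ge8$ and $0<\varepsilon<1$. For samples of at most $m$ words, the problem cannot be solved in time $O(N^{m-4-\varepsilon})$. Nor can a consistent inference algorithm for $\mathcal D(k)$, conjecturing deterministic $k$-uniform grammars over $\Sigma$, always process its first $m$ words within this time.*

**Proof.** (i) The axiom is no longer than any sample word, so the problem is in NP. For hardness, use Lemma 11 with one variable in each block.

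(ii) This is the method proposed in [12]. Try each of the finitely many production sets. For a sample word $w$, form an automaton with states $0,\dots,lg(w)$, initial state $0$ and final state $lg(w)$. It has a transition on $x$ from $i$ to $j$ if $x$ derives the factor of $w$ in positions $i+1,\dots,j$. The automaton accepts exactly the words that derive $w$, and context-free parsing constructs it in time $O(N^3)$.

Search the product of these automata, advancing one component at a time and remembering the current letter and component. The search graph has $O(N^m)$ vertices, each with $O(N)$ outgoing edges.

(iii) Let $\varphi$ have $\nu$ variables and bounded clause width. Put $q=m-4$, add fewer than $q$ dummy variables, and apply Lemma 11. Then $N\le 2^{\nu/q}\nu^{O(1)}$. An algorithm with running time $O(N^{q-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/q)\nu}\nu^{O(1)}$. Since $\varepsilon/q$ does not depend on the clause width, this contradicts SETH.

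An inference algorithm gives the same conclusion. Run it on the sample within its time bound, and accept if its last conjecture is a deterministic $k$-uniform grammar over $\Sigma$ generating the sample. Using the automata of (ii), this test takes time $O(N^3)$, and $3\le q-\varepsilon$. ∎

## 6 Axioms of bounded length

If both $k$ and the length of the axiom are bounded, only finitely many grammars remain. We now bound the axiom alone, and hide the unknown word in a right hand side.

**Theorem 13** *Let $d\ge1$ and $|\Sigma|\ge2$. Unless P = NP, the class $\mathcal D_d$ over $\Sigma$ has no consistent polynomial time inference algorithm whose conjectures are deterministic growing grammars, over any alphabets.*

**Proof.** Take an instance $x_1,\dots,x_n,\ell$ of the problem in Theorem 2, over $\Gamma=\{1,\dots,g\}$. We may assume that $1\le lg(x_i)\le\ell\le\sum_j lg(x_j)$ for all $i$. Let $p$ be the least prime with $p\ge\ell(2g+2\ell+3)+3$. It is odd, and by Bertrand's postulate it is polynomially bounded. Define $h$ and $r$ by
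$$p-3=\ell(h+1)+r,\qquad0\le r<\ell .$$
Then $h\ge2g+2\ell+2$. We use the code words with this value of $h$, so Lemma 6 applies. Put
$$k=p^2+1,\qquad M=p^3+1,$$
and let $wt$ refer to this $k$. The sample $S$ consists of the words
$$a,\qquad a^M,\qquad z=aab\,a^{M-2k-4}\,baa,\qquad w_i=a^{M-1}\,c(x_i)\,a^{M-wt(c(x_i))}\quad(1\le i\le n).$$
The word $c(x_i)$ has at most $p-3$ letters $b$ and fewer than $3\ell\le k$ letters $a$. Its weight is thus below $(p-2)k<M$, so the words $w_i$ are well defined. The sample can be constructed in polynomial time.

*Claim 1. If the instance has a solution, then a deterministic $k$-uniform grammar over $B$ with axiom $a$ generates $S$.*

Extend a solution to a word $y$ of length exactly $\ell$. Let
$$v=aab\;a\,c(y)\,a\;b^r\,a^e\;baa,$$
where $e$ is chosen so that $lg(v)=k$. This is possible, since the other parts have total length $p+3\ell+4\le k$. We have $|v|_b=2+\ell(h+1)+r=p-1$, and therefore $wt(v)=k+(k-1)(p-1)=M$.

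Use the productions $a\to v$ and $b\to a^k$. From $v$ we obtain $a^M$ by rewriting every $b$, and $z$ by sparing the first and the last $b$. To obtain $w_i$, write $v=v_1\,c(x_i)\,v_2$ and put $j=wt(v_1)\le M-1$. Then
$$a\Rightarrow^*a^M\Rightarrow a^{M-1-j}\,v\,a^{j}\Rightarrow^*a^{M-1}\,c(x_i)\,a^{wt(v_2)+j}=w_i .$$

*Claim 2. If a deterministic growing grammar generates $S$, then the instance has a solution.*

By Lemma 3 we may assume that the alphabet of the grammar is $B$. Its axiom is $a$, since $a\in S$. By Lemma 4 its productions are $a\to v$ and $b\to a^\beta$ for some $v$ and $\beta$. As $z$ is generated, $v$ contains $b$, and so $\mu\ge\beta$.

We have $\omega(a)=1$, $\omega(a^M)=M$ and $\omega(z)=M-2(k-\beta)$. Hence $\mu$ divides both $p^3$ and $2(k-\beta)$. Since $p$ is odd, $\mu$ divides $k-\beta$. If $\mu$ were a proper divisor of $p^3$, it would divide $p^2=k-1$, and hence also $\beta-1$. This contradicts $\mu\ge\beta\geq2$. Thus $\mu=p^3$. Now $k$ and $\beta$ are congruent modulo $\mu$ and both lie between $2$ and $\mu$, so $\beta=k$.

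Consequently $\omega=wt$ and $wt(v)=M$. Since $pk>M$, we get $|v|_b\le p-1$. Since $wt(z)=M$, a derivation of $z$ uses $a\to v$ only in its first step. Thus $z$ arises from $v$ by replacing some letters $b$ with $a^k$. As $k>2$, the word $v$ begins and ends with $aa$. So does the other right hand side, $a^k$.

In a derivation of $w_i$, consider the first word having $c(x_i)$ as a factor. An occurrence of this factor must overlap the right hand side just inserted. Suppose that it extends to the left of that right hand side. Then it contains the first letter $a$ of the right hand side. Since it ends with $b$, it also contains the second $a$. But $c(x_i)$ has no factor $aa$. By symmetry, the occurrence cannot extend to the right either. Hence $c(x_i)$ is a factor of a right hand side, which must be $v$.

By Lemma 6(iii), every $x_i$ is a factor of $dec(v)$. By Lemma 6(ii),
$$h\cdot lg(dec(v))\le p-1=\ell h+\ell+r+2<(\ell+1)h .$$
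So $dec(v)$ is a solution, and Claim 2 is proved.

Given an inference algorithm, run it on $S$ within its time bound. Accept if its last conjecture is a deterministic growing grammar generating $S$. By the two claims, this decides the problem of Theorem 2 in polynomial time. ∎

**Remark 14** *The argument for [12, Theorem 10] uses the estimate $k=O(\log N)$, which would make the number of production sets polynomial. This estimate does not hold. For the grammar of Claim 1, the sample $\{a,v\}$ has total length $k+1$.*

## 7 Arbitrary hypotheses

We finally remove all restrictions on the form of the conjectures, and allow negative examples as well. A class is *polynomially predictable* if it is PAC learnable in polynomial time, under every distribution, by hypotheses that can be evaluated in polynomial time. The learner is given bounds on the size of the target and on the length of the examples. Kearns and Valiant [11] proved that if Boolean formulas are polynomially predictable, then RSA can be inverted and Blum integers can be factored in probabilistic polynomial time.

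The idea of expressing formula evaluation by the subsequence relation is taken from the work of Angluin, Aspnes, Eisenstat and Kontorovich on shuffle ideals [3]. Lemma 7 carries it over to pure grammars.

**Theorem 15** *Let $k\ge2$. If the languages of the grammars $(B,P_k,s)$ are polynomially predictable, then so are Boolean formulas.*

**Proof.** Consider formulas in $\nu$ variables with a given size bound. Balance them [16], push the negations to the leaves, and duplicate subformulas where necessary. We may then assume that the target $F$ is a complete binary tree of gates $\wedge$ and $\vee$ with literals at the leaves. Its depth $D$ is determined by the size bound and is logarithmic in it.

Let $\Gamma$ consist of the $2\nu$ literals and new letters $\#_1,\dots,\#_D$. Let $U_0$ list all literals in a fixed order. For an assignment $\xi$, let $X_0$ list the literals false under $\xi$, in the same order. Put
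$$U_t=\#_tU_{t-1}\#_tU_{t-1}\#_t,\qquad X_t=\#_tX_{t-1}\#_tX_{t-1}\#_t .$$
Then $X_t$ is a subsequence of $U_t$. For a literal $E$, let $Y(E)$ be $U_0$ with $E$ deleted. For formulas of depth $t\ge1$, put
$$Y(E_1\wedge E_2)=\#_tY(E_1)\#_tY(E_2)\#_t,\qquad Y(E_1\vee E_2)=\#_tY(E_1)\#_tU_{t-1}\#_tY(E_2)\#_t .$$

We claim that a formula $E$ of depth $t$ is true under $\xi$ if and only if $X_t$ is a subsequence of $Y(E)$. This is clear for $t=0$. For a conjunction, the three letters $\#_t$ of $X_t$ must go to the three of $Y(E)$, and the claim follows by induction. For a disjunction, any three of the four letters $\#_t$ include the two around $Y(E_1)$ or the two around $Y(E_2)$. So an embedding of $X_t$ makes $X_{t-1}$ a subsequence of one of these words. Conversely, if one copy of $X_{t-1}$ fits into $Y(E_1)$ or $Y(E_2)$, the other fits into $U_{t-1}$.

By induction, $lg(Y(F))\le\ell-2$, where $\ell=3^D(2\nu+2)$. Form the pattern $\pi_\xi$ by inserting $\diamond^\ell$ before, between and after the letters of $X_D$. By Lemmas 6(iii) and 7,
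$$F\text{ is true under }\xi\iff[Y(F)]\Rightarrow^*[\pi_\xi]\ \text{ by the productions }P_k .$$
The axiom $[Y(F)]$ has polynomial length. The word $[\pi_\xi]$ is computed in polynomial time without knowledge of $F$. A predictor for the grammars, applied to the words $[\pi_\xi]$, is therefore a predictor for formulas. ∎

## 8 Concluding remarks

Assuming P ≠ NP, deterministic $k$-uniform pure grammars can be inferred consistently in polynomial time exactly when the alphabet has one letter. Knowing the productions does not remove the difficulty, and neither does knowing the axiom when $k$ is unknown. Our results on identification in the limit do not apply to inconsistent algorithms, nor to conjectures that are nondeterministic or have right hand sides of length one. Under SETH, the best exponent for the consistency problem with $m\ge8$ words lies between $m-4$ and $m+1$. We have not determined its exact value.
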